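# A Short Proof of the Identical Boundaries Theorem for Multi-domain Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Ghassami, Kiyavash, Huang and Zhang that their Identical Boundaries (IB) statistic identifies the causal order of a linear system whose modules change independently across domains. Our proof rests on one observation. In every non-causal order, some residual variance involves all the parameters of a later one. Faithfulness then makes the later variance constant at each extreme of the earlier one, so no conditional mean has to be evaluated. We treat two variables first, and then networks. A variant of the argument allows arbitrary dependence within modules. We also give a short proof of the companion Minimal Changes (MC) theorem.

## 1 Introduction

Suppose that one of two variables causes the other through a linear equation. Why should data from many domains reveal which is the cause? A single covariance matrix fits both directions equally well, so the answer must come from an additional assumption.

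One line of work constrains the model, through non-Gaussian noise [SHHK06] or nonlinear equations [HJM⁺09]. Another compares domains, relying on invariance [PBM16, GSKZ17, JSK25], sparse changes [PKS22], or independent changes [GKHZ18]. Independence alone is insufficient: if the precision matrix has a Wishart law, the modules are independent in every order [GH02].

For parameters with bounded support, Ghassami et al. [GKHZ18] compare the conditional means of each regression parameter at the two extremes of each earlier one. Their main result (their Theorem 3, or Theorem 1 for two variables) says that the total discrepancy tends to zero exactly for the causal orders. Theirs is the only proof we know. For two variables it evaluates eight conditional means. For a network it takes the last variable $X_u$ that follows one of its children, and an arbitrary such child $X_v$. It then needs the residual variance of $X_v$ to increase with the coefficient of $X_u\to X_v$, which can fail. It also needs two averages to differ, which the stated faithfulness assumption does not address.

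We keep their $X_u$ and take $X_v$ to be the *last* child preceding it. This removes both steps, and the proof takes a few lines (Appendix C). The printed theorem leaves its hypotheses implicit, and it is false if faithfulness is required only of the sampled domains (Remark 1). We therefore state the hypotheses and compare them with those used in the original proof.

Section 2 fixes the setting and treats two variables. Section 3 treats networks, with the IB theorem in Subsection 3.1 and the MC theorem in Subsection 3.2. The proofs are in the appendices and use no result of [GKHZ18].

## 2 Causal Direction between Two Variables

Let $C=N_C$ and $E=aC+N_E$, with independent centered noises. The *system parameters* $\theta=(\sigma_C^2,a,\sigma_E^2)$ form two *modules*, $\sigma_C^2$ and $(a,\sigma_E^2)$. The conventions below also apply to networks.

The $d$ domains are independent draws of $\theta$ from a law with compact support $K$, on which the noise variances are positive. Under this law the modules are mutually independent. This is the principle of independent changes (PIC).

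Given an order $\pi$, regress each variable on its predecessors. The residual variances and the absolute values of the coefficients are the *regression parameters* of $\pi$. We write $\omega$ for residual variances. For the order $(E,C)$,

$$\omega_E=a^2\sigma_C^2+\sigma_E^2,\qquad |\beta_{C|E}|=\frac{|a|\sigma_C^2}{\omega_E},\qquad \omega_C=\frac{\sigma_C^2\sigma_E^2}{\omega_E}. \tag{1}$$

Each regression parameter is a continuous function of $\theta$, defined for all real edge coefficients and positive noise variances. It *involves* a system parameter if this function depends on that coordinate.

### 2.1 Identical Boundaries

For regression parameters $\gamma,\tilde\gamma$, let $h(t)=\mathbb E[\log\gamma\mid\tilde\gamma=t]$ and

$$\mathcal I(\gamma,\tilde\gamma)=\Big|h\big(\max_{i\le d}\tilde\gamma^{(i)}\big)-h\big(\min_{i\le d}\tilde\gamma^{(i)}\big)\Big|,$$

where $i$ indexes the domains. As in the proofs of [GKHZ18], $h$ is the population conditional mean. The IB statistic $\mathcal T_\pi$ is the sum of $\mathcal I(\gamma,\tilde\gamma)$ over the pairs in which $\tilde\gamma$ belongs to an earlier variable than $\gamma$. For this to be defined, identically zero coefficients are omitted and the remaining logarithms are assumed integrable.

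The *upper* and *lower boundaries* of $\tilde\gamma$ are its sets of maximizers and minimizers in $K$.

**Lemma 1.** *Almost surely:*

*(a) If $\gamma$ and $\tilde\gamma$ are independent, then $\mathcal I(\gamma,\tilde\gamma)=0$ for every $d$.*

*(b) If $\gamma$ takes constant values $\gamma_+$ and $\gamma_-$ on the two boundaries of $\tilde\gamma$, not both zero, then $\mathcal I(\gamma,\tilde\gamma)\to|\log\gamma_+-\log\gamma_-|\in[0,\infty]$ as $d\to\infty$.*

Call $\gamma$ *faithful* on a set if any two points of the set with the same value of $\gamma$ agree, up to sign, in every parameter that $\gamma$ involves.

**Assumption 1.** *Each residual variance $\omega$ of the order under consideration is faithful on the union of its two boundaries. So is each later regression parameter that involves only parameters involved in $\omega$.*

This is the faithfulness condition of [GKHZ18, Assumptions 1 and 2], applied at the boundaries as in their proofs, and read for the absolute values that enter their statistics. It holds, for example, when $K$ is a generic finite grid. For two variables and a box $K$, it only asks that each quantity in (1) differ between the two extreme corners.

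**Theorem 1** ([GKHZ18, Theorem 1]). *Suppose that Assumption 1 holds for $(E,C)$ and that $(\sigma_C^2,|a|,\sigma_E^2)$ is not constant. Then, almost surely, $\mathcal T_{(C,E)}=0$ and $\mathcal T_{(E,C)}\to c$ for a constant $c>0$, which is finite if $a\neq0$ on $K$.*

**Remark 1.** Faithfulness is needed at the boundaries themselves. Let $\theta$ be uniform on $[\frac12,1]\times[1,2]\times[1,2]$. Almost surely no quantity in (1) repeats a value, so all three are faithful on the sampled domains. But $|\beta_{C|E}|=\omega_C=\frac13$ at both $(\frac12,1,1)$ and $(1,2,2)$. Lemma 1 gives $\mathcal T_{(E,C)}\to0$.

## 3 Causal Order with More than Two Variables

Let $X=B^\top X+N$, where $B$ is supported on the edges of a directed acyclic graph. The noises are independent and centered, with covariance $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Module $k$ consists of $\sigma_k^2$ and the coefficients $B_{jk}$ of the edges $j\to k$. We write $Ch(u)$ for the children of $u$, and $\omega_k$ for the residual variance of $X_k$ in the given order.

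An order is *causal* if every variable follows its parents. In a causal order $\pi^*$, each regression returns the corresponding module. By PIC and Lemma 1(a), $\mathcal T_{\pi^*}=0$ almost surely. The content of the IB theorem lies in the non-causal orders.

### 3.1 IB Identifiability

Say that $\sigma_k^2$ *varies freely* if $K$ is the product of a set of at least two values of $\sigma_k^2$ and a set of values of the other parameters. This allows statistical dependence within a module. The proof in [GKHZ18, Appendix E] uses more: it treats the parameters as independent, and requires both $\sigma_u^2$ and $B_{uv}$ to vary on the edge it selects.

**Theorem 2** ([GKHZ18, Theorem 3]). *Suppose that every edge has an endpoint whose noise variance varies freely. Let $\pi^*$ be a causal order, and let $\pi'$ be a non-causal order satisfying Assumption 1 (for residual variances only). Then, almost surely, $\mathcal T_{\pi^*}=0$, while a summand of $\mathcal T_{\pi'}$ converges to a constant $c_0>0$. In particular, $\liminf_{d\to\infty}\mathcal T_{\pi'}\ge c_0$.*

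In passing to the limit, [GKHZ18] takes the conditional means $h$ to be continuous at the extremes. Under that convention every summand converges, because the sample extremes do. Thus $\mathcal T_{\pi'}\to c\ge c_0$, which is their formulation.

PIC by itself does not make the support of a module a product, and it allows all noise variances to be fixed. The next result covers these cases, which the original network proof does not.

**Theorem 3.** *Suppose only that, for every edge $j\to k$, the triple $(\sigma_j^2,|B_{jk}|,\sigma_k^2)$ is not constant. Under Assumption 1, the conclusion of Theorem 2 holds with $c_0\in(0,\infty]$.*

**Remark 2.** The greedy algorithm of [GKHZ18] moves a candidate variable to the last position and keeps only the summands in which $\gamma$ belongs to that variable. If the candidate is a sink, its regression returns its module, which no earlier regression involves. These summands then vanish by Lemma 1(a). Otherwise the positive summand found in Appendix C or D is among them. Hence their Theorem 4 also follows, with Assumption 1 imposed on the orders examined.

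### 3.2 MC Identifiability

For two domains $i,j$, let $Q_\pi^{(i,j)}$ count the regression parameters of $\pi$ that differ between them. Let $\mathcal T_\pi^{MC}$ count the pairs $i<j$ for which $\pi$ minimizes $Q^{(i,j)}$ over all orders. The domains need not be random here.

**Theorem 4** ([GKHZ18, Theorem 5]). *Suppose that every regression parameter of every order is faithful on the observed domains. If $\pi^*$ is causal and $\pi'$ is not, then $\mathcal T_{\pi^*}^{MC}\ge\mathcal T_{\pi'}^{MC}$. Moreover, there are system parameters $t_1,t_2$ such that the inequality is strict whenever two domains agree in $t_1$ and differ in $t_2$.*

The analogous inequality for counts of whole modules is [PKS22, Proposition 5.1]. To count individual parameters, we read a matching off a nonzero determinant. This standard device is also used in work on mechanism sparsity [LRS⁺22].

## 4 Conclusion

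One pair of residual variances suffices to expose a non-causal order: that of the last variable placed after one of its children, and that of the last such child. Identifiability then follows from faithfulness at individual parameter values. Like the original proof, ours needs the relevant parameters to be fixed at a boundary, and we make no claim when cancellation between paths prevents this.

# Appendices

## A Proof of Lemma 1

The sampled values of $\tilde\gamma$ almost surely avoid any fixed null set of its law. In (a), $h$ is constant outside such a set.

In (b), continuity and compactness show that $\gamma$ is uniformly close to $\gamma_+$ wherever $\tilde\gamma$ is close to its maximum on $K$. Hence $h(t)\to\log\gamma_+$ as $t$ approaches that maximum outside a null set. The sample maximum approaches it almost surely, since $K$ is the support. The same argument applies to the minimum. ∎

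## B Proof of Theorem 1

PIC and Lemma 1(a) give $\mathcal T_{(C,E)}=0$.

Each quantity in (1) is a function of $(\sigma_C^2,|a|,\sigma_E^2)$ and involves all three entries. By faithfulness of $\omega_E$, this triple is constant on each boundary of $\omega_E$. The two triples differ, since otherwise $\omega_E$ would be constant, all of $K$ would be a boundary, and the triple would be constant on $K$. By faithfulness again, each of $|\beta_{C|E}|$ and $\omega_C$ takes different values on the two boundaries. Lemma 1(b) applies to both summands. ∎

## C Proof of Theorem 2

Causal orders were handled in Section 3. If the last variable of $\pi'$ is a sink, delete it. The earlier regressions are unchanged and the order stays non-causal. Repeating this, we may assume that the last variable $u$ has a child. Let $v$ be its last child in the order.

The residual $\rho^\top X$ of $X_u$ has $\rho_u=1$ and is uncorrelated with all other variables. Writing $\Sigma=\operatorname{Cov}(X)$, we get $\Sigma\rho=\omega_ue_u$. This gives the standard identity (see [Pou11])

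$$\rho/\omega_u=\Theta e_u,\qquad\text{where }\Theta=\Sigma^{-1}=(I-B)\Omega^{-1}(I-B)^\top. \tag{2}$$

Its $u$-th coordinate reads

$$\omega_u=\Big(\sigma_u^{-2}+\sum_{k\in Ch(u)}B_{uk}^2\sigma_k^{-2}\Big)^{-1}. \tag{3}$$

*The variance $\omega_u$ is constant on each boundary of $\omega_v$.* The predecessors of $v$ include every other child of $u$, but not $u$. Set to zero the coefficients of all edges that do not leave $u$. Then $X_v=B_{uv}X_u+N_v$, and (3) for the system without $v$ shows that $\omega_v$ becomes

$$\sigma_v^2+B_{uv}^2\Big(\sigma_u^{-2}+\sum_{k\in Ch(u)\setminus\{v\}}B_{uk}^2\sigma_k^{-2}\Big)^{-1}.$$

This specialization depends on every parameter in (3), so $\omega_v$ involves them all. By faithfulness of $\omega_v$, their absolute values are constant on each boundary, and hence so is $\omega_u$.

*The two constants differ.* Choose $k\in\{u,v\}$ such that $\sigma_k^2$ varies freely. Since $\omega_v$ is a minimum of variances of linear combinations of the noises, it is nondecreasing in $\sigma_k^2$. So its upper boundary contains a point where $\sigma_k^2$ is largest, and its lower boundary contains one where $\sigma_k^2$ is smallest. By (3), $\omega_u$ involves $\sigma_k^2$, so Assumption 1 makes $\omega_u$ differ at these points.

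By Lemma 1(b), $\mathcal I(\omega_u,\omega_v)$ has a positive limit. ∎

## D Proof of Theorem 3

As in Appendix C, assume that the last variable $u$ has a child. Put $L=I-B$, $w_k=\sigma_k^{-2}$ and $M=\{u\}\cup Ch(u)$. In

$$x^\top\Theta x=\sum_k w_k\Big(\sum_jL_{jk}x_j\Big)^2,$$

the coordinate $x_u$ occurs exactly in the terms $k\in M$. This time, let $v\ne u$ be the last variable whose coordinate occurs in one of these terms. (It is the parent of $u$ in the elimination tree [Liu90].) Let $S$ be the set of predecessors of $v$, and let $b$ be the coefficient of $X_v$ in the regression of $X_u$.

*Splitting $1/\omega_v$.* We have

$$1/\omega_v=\min\{x^\top\Theta x:\ x_S=0,\ x_v=1\}.$$

Indeed, if $\eta^\top X$ is the residual of $X_v$, then $x=\Sigma\eta/\omega_v$ is feasible, $\Theta x=\eta/\omega_v$ vanishes in the free coordinates, and $x^\top\Theta x=1/\omega_v$.

By the choice of $v$, the only free coordinate in the terms $k\in M$ is $x_u$. The minimum therefore splits as $1/\omega_v=f+g$, where $g$ involves only modules outside $M$ and, with $y_k=L_{uk}$ and $z_k=L_{vk}$,

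$$f=\min_t\sum_{k\in M}w_k(y_kt+z_k)^2=\sum_{k\in M}w_kz_k^2-b^2\sum_{k\in M}w_ky_k^2. \tag{4}$$

Here the minimizer is $t=-\Theta_{uv}/\Theta_{uu}$, which equals $b$ by (2).

*The parameters involved.* Let $P$ be the set of system parameters occurring in $w_k,y_k,z_k$ for $k\in M$. Each occurs in exactly one of these entries.

The coefficient $b$ is the average of the ratios $-z_k/y_k$ with weights $w_ky_k^2$. The ratio is $B_{vu}$ for $k=u$, and $z_k/B_{uk}$ for a child $k$. These can coincide as functions only if every $z_k$ is identically zero, which the choice of $v$ excludes. So $b$ depends on $w$. Hence $b$, $r_k:=y_kb+z_k$ and $r_k+y_kb$ are nonzero rational functions. Differentiating (4) and the normal equation $\sum_{k\in M}w_ky_kr_k=0$ gives

$$\nabla_{(w_k,y_k,z_k)}f=(r_k^2,\ 2w_kr_kb,\ 2w_kr_k),$$

$$-\Theta_{uu}\nabla_{(w_k,y_k,z_k)}b=(y_kr_k,\ w_k(r_k+y_kb),\ w_ky_k).$$

No entry vanishes identically. Thus $|b|$ involves exactly the parameters in $P$, and $\omega_v$ involves all of them.

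*The boundaries.* Write $\theta\sim\theta'$ if the parameters in $P$ agree up to sign. By (4), two such points have the same $f$ if and only if they have the same $|b|$. By PIC, $K$ is the product of the supports of the modules. So $f$ is at its minimum throughout the upper boundary of $\omega_v$, and at its maximum throughout the lower one.

Two points of the same boundary are equivalent, by faithfulness of $\omega_v$, and have the same $f$. Hence $|b|$ is constant on each boundary.

Suppose that the two constants agree. By faithfulness of $|b|$, all boundary points are equivalent, so they share the same $f$, and $f$ is constant on $K$. Any point of $K$ can then be moved to the upper boundary by changing only modules outside $M$. Thus all points of $K$ are equivalent, which contradicts the hypothesis for any edge $u\to k$.

By Lemma 1(b), $\mathcal I(|b|,\omega_v)$ has a positive limit. ∎

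## E Proof of Theorem 4

Fix an order $\pi$. Its residual variances and signed coefficients determine $\Sigma$ smoothly, and $\Sigma$ determines $\theta$ smoothly by regression in a causal order. Their Jacobian with respect to $\theta$ therefore has full column rank. At any one point, choose a nonsingular square submatrix using all columns. A nonzero term of its determinant assigns to each system parameter $t$ a distinct regression parameter $\phi(t)$ that involves $t$.

By faithfulness, $\phi(t)$ changes between two domains whenever $|t|$ does. Since $Q_{\pi^*}^{(i,j)}$ counts the changes of the $|t|$, we get $Q_\pi^{(i,j)}\ge Q_{\pi^*}^{(i,j)}$. Hence $\mathcal T_{\pi^*}^{MC}=\binom d2\ge\mathcal T_{\pi'}^{MC}$.

For $\pi=\pi'$, take $u,v$ as in Appendix C. By (3), the row of $\omega_u$ is nonzero, so we may choose the submatrix to contain it. Let $t_1=\phi^{-1}(\omega_u)$, and choose $t_2\in\{\sigma_u^2,\sigma_v^2\}\setminus\{t_1\}$. If domains $i,j$ agree in $t_1$ and differ in $t_2$, then $\omega_u=\phi(t_1)$ changes, because it involves $t_2$. This change was not counted above. So $Q_{\pi'}^{(i,j)}>Q_{\pi^*}^{(i,j)}$, and $\mathcal T_{\pi'}^{MC}<\binom d2$. ∎
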